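# The Price of an Unknown Rank in Multi-task and Low-Rank Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits whose parameter is a $d_1\times d_2$ matrix of unknown rank $r$. This covers multi-task bandits with a shared representation and low-rank matrix bandits. On general decision sets, existing policies attain their regret bound $R_r$ only when $r$ is supplied. We show that the need for this input depends on whether the decision sets can react to past rewards. If they cannot, a single policy attains $R_r$ up to a logarithmic factor for all ranks at once, with no assumption on the distribution of the contexts or on the singular values. If they can, then over polynomially long horizons every policy with regret $B$ at rank one has regret $\Omega(R_r^2/B)$ at rank $r\ge3$. This holds both for two arms and for unrestricted decision sets, and it is tight up to a logarithmic factor. The price of not knowing the rank is therefore at most logarithmic in the first case, and is $\min(d_1,d_2)^{1/4}$ up to logarithmic factors in the second.

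## 1 INTRODUCTION

Linear contextual bandits (Li et al., 2010; Abbasi-Yadkori et al., 2011) describe a learner who repeatedly chooses among feature vectors and observes a noisy linear reward for its choice. In many applications the unknown parameter is a matrix of small rank. A recommender may serve many users whose preferences depend on a few common factors (Yang et al., 2021; Hu et al., 2021). The reward may also depend on a pair of items through a low-rank interaction (Jun et al., 2019; Lu et al., 2021).

In this paper we ask whether the learner has to know this rank. In supervised learning it does not, since a penalty or a prior selects the rank at little cost. In a bandit problem the rank also determines how much to explore. A learner who underestimates it explores too little, and may never collect the data that would expose the mistake. For this reason, adaptation to an unknown sparsity or dimension can have a polynomial cost (Lattimore and Szepesvári, 2020, Section 24.3; Zhu and Nowak, 2022). For the rank, adaptation without loss has been obtained when random contexts do the exploring (Cella et al., 2023). To our knowledge, neither such a policy nor an impossibility result was available for general decision sets.

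**Contributions.** We first give a policy that estimates its own prediction error on held-out rewards and sets its exploration rate accordingly. The estimate has an additive error of order $d_1+d_2$, up to logarithms, which is already the cost of learning a rank-one matrix. When the decision sets do not depend on past rewards, the policy matches the known-rank regret bounds at every rank (Theorem 1). The decision sets may still depend on the true parameter and on all past actions.

We then determine the trade-off between ranks when the decision sets may depend on past rewards (Theorem 2). Such an environment can make a high-rank instance look like a rank-one instance for the entire horizon. Consequently, a multi-task policy that beats independent learning by a factor $\rho$ on rank-one instances loses a factor of order $\rho$ on some unrelated tasks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

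## 2 RELATED WORKS

Yang et al. (2021, 2022) studied $T$ concurrent $d$-dimensional tasks of known rank, with Gaussian contexts or ellipsoidal decision sets. For arbitrary decision sets and $N$ rounds, Hu et al. (2021) proved the bound $\tilde O(T\sqrt{drN}+d\sqrt{rTN})$, again for known rank. Cella et al. (2023) dispensed with the rank by combining a greedy policy with trace norm regularization. Their analysis assumes i.i.d. contexts satisfying symmetry and covariance conditions.

For matrix bandits, Lu et al. (2021) and Jang et al. (2021) obtained known-rank bounds of order $(d_1+d_2)^{3/2}\sqrt{rN}$. Kang et al. (2024) gave a rank-free policy under an exploration assumption, with regret growing as $N^{2/3}$ for finite-variance noise. Rank adaptation in estimation is treated by Zheng et al. (2025).

General model selection methods such as corralling (Agarwal et al., 2017), tuned for rank one, give bounds of the form $R_r^2/R_1=\sqrt r\,R_r$. Trade-offs of this form are unavoidable for several other families of models (Lattimore, 2015; Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Our lower bound shares with these works the idea that low regret on a reference instance limits exploration. The way it hides the alternative instances is different. Jin (2026) studies adaptively chosen decision sets for a single unstructured task.

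The closest precedent for our policy is Foster et al. (2019). They select among nested linear models with an estimator of the residual error in the spirit of Kong and Valiant (2018). They assume i.i.d. contexts and an eigenvalue condition, and do not obtain $\sqrt N$ regret. Krishnamurthy et al. (2024) also use tests to tune exploration under i.i.d. contexts. The statistical fact behind our upper bound, that testing a matrix model is no harder than estimating a rank-one matrix, underlies the adaptive confidence sets of Carpentier et al. (2018, 2019). Our exploration rule comes from the reduction of bandits to online regression (Foster and Rakhlin, 2020; Foster et al., 2020).

## 3 PROBLEM SETTING

### 3.1 Two Low-Rank Models

There are $T$ tasks with unknown vectors $w_1,\dots,w_T\in\mathbb R^p$. In round $n\in[N]$, each task $t$ receives a nonempty compact decision set $\mathcal A_{t,n}\subset\mathbb R^p$. It has at most $K$ elements, where $K\in\{2,3,\dots,\infty\}$. The learner selects an arm $x_{t,n}\in\mathcal A_{t,n}$ for every task, and only then observes
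$$y_{t,n}=\mu_{t,n}+\eta_{t,n},\qquad \mu_{t,n}=\langle x_{t,n},w_t\rangle .$$
Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{n=1}^N\sum_{t=1}^T\Big(\max_{x\in\mathcal A_{t,n}}\langle x,w_t\rangle-\mu_{t,n}\Big).$$

The unknowns form a matrix $W\in\mathbb R^{d_1\times d_2}$ in one of two ways.

- **Multi-task model:** $p=d$, $W=[w_1,\dots,w_T]$ and $(d_1,d_2)=(d,T)$.
- **Matrix model:** $T=1$, $p=d_1d_2$ and $w_1=\mathrm{Vec}(W)$.

We treat both models together, and set
$$D=d_1d_2=pT,\qquad h=d_1+d_2,\qquad \bar r=\min(d_1,d_2),\qquad \kappa=\min(K,p),\qquad L=\log(2TN).$$
In both models $T\le h$ and $\sqrt D\le h$. Our benchmark for rank $r$ is
$$R_r=\sqrt{\kappa\, r\, h\, TN}.$$
For $K=\infty$ this is the rate of Hu et al. (2021) in the multi-task model. In the matrix model it equals $\sqrt{r\,d_1d_2(d_1+d_2)N}$.

**Assumption 1 (Boundedness).** All arms and all vectors $w_t$ have norm at most one.

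**Assumption 2 (Noise).** Given the past and the learner's choices in round $n$, the variables $\eta_{1,n},\dots,\eta_{T,n}$ are independent. The law of $\eta_{t,n}$ is an unknown function of $(t,n,x_{t,n})$, and satisfies $\mathbb Ee^{\lambda\eta_{t,n}}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

In particular, the noise variances are unknown and may vary with the arm.

### 3.2 What the Environment Observes

**Definition 1 (Environments).** A *reactive* environment generates the decision sets of round $n$ from $W$, its own independent randomness, and all earlier decision sets, selected arms and rewards. It is *reward-blind* if it does not use the rewards.

Fixed decision sets, i.i.d. contexts with any distribution, and obliviously chosen sequences are all reward-blind.

## 4 LEARNING AND AUDITING THE PREDICTIONS

After the arms of a round have been selected, an independent fair coin labels each of its $T$ samples as a *training* sample or an *audit* sample.

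### 4.1 Regression without the Rank

A *regression procedure* goes through the samples at the end of each round, in the order $t=1,\dots,T$. It receives $(t,x_{t,n})$ and outputs a prediction $z_{t,n}$. It then receives $y_{t,n}$ if the sample is a training sample. Its total error, over samples of both kinds, is
$$\mathcal E=\sum_{n,t}(z_{t,n}-\mu_{t,n})^2 .$$
The following bound is an instance of exponentially weighted aggregation (see Catoni, 2004).

**Lemma 1.** *There is a regression procedure such that, in every reactive environment and for every way of selecting arms,*
$$\mathbb E\,\mathcal E\le C\min_{1\le k\le\bar r}\Big(khL+N\sum_{j>k}\sigma_j^2(W)\Big).$$

The prediction $z_{t,n}$ may use rewards of other tasks from round $n$, so it arrives too late to guide that round. We therefore use it as a label for a second learner. Let $\hat w_{t,1}=0$ and
$$\hat y_{t,n}=\langle x_{t,n},\hat w_{t,n}\rangle,\qquad 
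\hat w_{t,n+1}=\Pi\big(\hat w_{t,n}+(z_{t,n}-\hat y_{t,n})\,x_{t,n}\big),\tag{1}$$
where $\Pi$ is the projection onto the unit ball. The next lemma is the energy inequality for the least-mean-squares rule (Hassibi et al., 1996).

**Lemma 2.** *On every sample path, $\sum_{n,t}(\hat y_{t,n}-\mu_{t,n})^2\le T+\mathcal E$.*

### 4.2 Measuring the Error

Identify an arm of task $t$ with the vector of $\mathbb R^D=(\mathbb R^p)^T$ that contains it in block $t$ and is zero elsewhere. Given a collection of audit samples, let $X$ have these vectors as rows. Let $y$, $\hat y$ and $\mu$ collect the corresponding rewards, predictions and means. Define
$$P=X(X^\top X+I)^{-1}X^\top,\qquad Z=\sum_i(1-P_{ii})(y_i-\hat y_i)^2-y^\top(I-P)y,\tag{2}$$
with $Z=0$ for an empty collection.

This statistic compares the predictions with an unstructured ridge fit. The weights $1-P_{ii}$ cancel the unknown noise variances, as in leave-out estimation of quadratic forms (Kline et al., 2020).

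**Proposition 1 (Audit).** *Let $X$ and $\hat y$ be deterministic, and let the rows of $X$ have norm at most one. Suppose that $\mu=Xw$ with $\|w\|^2\le T$, and that $y-\mu$ has independent, centered, 1-sub-Gaussian coordinates. Put $A=\|\hat y-\mu\|^2$. There is an absolute constant $C_0\ge1$ such that, for every $u\ge1$, with probability at least $1-4e^{-u}$,*
$$\frac A4-\beta\le Z\le 2A+\beta,\qquad\text{where }\ \beta=C_0\big(T+\sqrt{Du}+u\big).\tag{3}$$

The tolerance $\beta$ does not grow with the number of samples. It involves $\sqrt D$, although the ridge fit has $D$ parameters.

## 5 RANK ADAPTATION VIA AUDITED EXPLORATION

We use the log-determinant barrier of Foster et al. (2020) in the following form.

**Lemma 3.** *Let $\mathcal A$ be compact with $\dim\mathrm{span}(\mathcal A)\le\kappa$. For $\hat w\in\mathbb R^p$ and $\gamma>0$, let $q(\mathcal A,\hat w,\gamma)$ be a distribution on $\mathcal A$ that maximizes*
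$$\mathbb E_q\langle x,\hat w\rangle+\gamma^{-1}\log\det\mathbb E_q[xx^\top],$$
*where the determinant is taken on $\mathrm{span}(\mathcal A)$. Then, for every $w$,*
$$\max_{x\in\mathcal A}\langle x,w\rangle-\mathbb E_q\langle x,w\rangle\le\frac{2\kappa}{\gamma}+\frac\gamma2\,\mathbb E_q\langle x,\hat w-w\rangle^2 .$$

The best value of $\gamma$ depends on the total prediction error, and hence on the rank. Our policy keeps a budget $H$ for this error and doubles it when the audit finds it too small.

---

**Algorithm 1: Audited Bandit**

*Input:* a regression procedure. Take $\beta$ from (3) with $u=\log(4TN^3)$. Start with $H=\beta$ and an empty audit collection.

For $n=1,\dots,N$:

1. Set $\gamma_n=\sqrt{\kappa TN/H}$.
2. For each task $t$, draw $x_{t,n}\sim q(\mathcal A_{t,n},\hat w_{t,n},\gamma_n)$.
3. Observe the rewards, label the samples, and add the audit samples to the collection.
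4. Run the regression procedure on this round and apply (1).
5. Compute $Z$ on the collection. If $Z>H$ and $H<TN$, double $H$ and empty the collection.

---

### 5.1 Reward-Blind Environments

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the environment be reward-blind. For every regression procedure, Algorithm 1 satisfies*
$$\mathrm{Reg}\le C\sqrt{\kappa TN\big(\mathbb E\,\mathcal E+T+\sqrt{DL}+L\big)}.\tag{4}$$
*With the procedure of Lemma 1,*
$$\mathrm{Reg}\le C\min_{1\le k\le\bar r}\sqrt{\kappa TN\Big(khL+N\sum_{j>k}\sigma_j^2(W)\Big)}.\tag{5}$$
*In particular, for every $r\in[\bar r]$, we have $\mathrm{Reg}\le CR_r\sqrt L$ whenever $W$ has rank at most $r$.*

*Proof Sketch.* Between two doublings, the audit rewards influence neither the learner's choices nor the environment. Proposition 1 therefore applies even though the arms are selected adaptively. The lower bound in (3) shows that the audited error under budget $H$ is $O(H)$. The upper bound shows that $H$ never exceeds $O(\mathcal E+\beta)$. Lemma 3 then gives a geometric sum over the budgets. The full proof is in Appendix C.

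### 5.2 Reactive Environments

For a policy $\pi$, let $\mathrm{Reg}_r(\pi)$ be the supremum of its regret over matrices of rank at most $r$, noise laws and reactive environments, subject to Assumptions 1 and 2.

**Theorem 2.** *Let $B>0$.*

*(a) For every $K$, there is a policy $\pi$ such that, for all $r\in[\bar r]$,*
$$\mathrm{Reg}_r(\pi)\le \frac B2+CL\,\frac{R_r^2}{B}.$$

*(b) Let $K\in\{2,\infty\}$ and $3\le r\le\bar r$. In either model, every policy with $\mathrm{Reg}_1(\pi)\le B$ satisfies*
$$\mathrm{Reg}_r(\pi)\ge c\min\Big\{\frac{R_r^2}{B},\ \frac{TN}{\sqrt D}\Big\}.$$
*This remains true if the noise is known to be standard Gaussian.*

*Proof Sketch.* Part (a) uses Algorithm 1 with a fixed $\gamma$. For part (b), start from a rank-one instance in which every risky arm loses $\Delta$, and add a Gaussian perturbation in one of several possible subspaces. In each subspace, the environment offers only directions orthogonal to the current posterior mean of the perturbation.

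Every risky arm then has predictive mean exactly $-\Delta$, whatever has been observed. The learner thus behaves almost as it does on the rank-one instance, where it explores at most $B/\Delta$ times in expectation. This leaves most of the posterior variance in place, so the best offered arm is on average better than the safe arm. The full proof is in Appendix D.

Over long horizons the two parts match.

**Corollary 1.** *Let $K\in\{2,\infty\}$, $\bar r\ge3$ and $N\ge\bar r^{\,2}\kappa hp$. For $3\le r\le\bar r$ and $CR_1\sqrt L\le B\le R_r$,*
$$c\,\frac{R_r^2}B\le\inf_{\pi:\ \mathrm{Reg}_1(\pi)\le B}\mathrm{Reg}_r(\pi)\le CL\,\frac{R_r^2}B .$$
*Moreover, $cR_r\le\inf_\pi\mathrm{Reg}_r(\pi)\le CR_r\sqrt L$ for every $3\le r\le\bar r$, whereas*
$$c\,\bar r^{1/4}\le\inf_\pi\max_{3\le r\le\bar r}\frac{\mathrm{Reg}_r(\pi)}{R_r}\le C\,\bar r^{1/4}\sqrt L .$$

### 5.3 Result Discussion

**Negative Transfer.** In the multi-task model, $R_{\bar r}$ is of order $T\sqrt{\kappa dN}$. For $K\in\{2,\infty\}$ this is the rate of independent task learning. In reward-blind environments, Algorithm 1 never exceeds this rate by more than a factor $C\sqrt L$, and it improves on it when the rank is small. In reactive environments these two goals conflict. Under the conditions of Corollary 1, and for $1\le\rho\le\sqrt{\bar r}$, regret $R_{\bar r}/\rho$ at rank one forces regret $c\rho R_{\bar r}$ at full rank.

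**Minimax Optimality.** For large $N$, Theorem 1 is optimal up to a factor $\sqrt L$ in the following two cases, even among policies that know $r$.

- *Bounded $K$, in either model.* Matrices with $r$ free rows, or with $r$ distinct columns, contain $r\max(d_1,d_2)$ unrelated two-armed bandits with decision sets $\{0,e_i\}$. Sharing the $TN$ decisions among them gives the lower bound $\Omega(\sqrt{rhTN})$; see also Yang et al. (2021).
- *The multi-task model with $K=\infty$ and $T\le d$.* The lower bound $\Omega(d\sqrt{rTN})$ holds already for a fixed decision set (Yang et al., 2021).

For reactive environments, Corollary 1 shows that $R_r$ is the known-rank minimax rate up to logarithms. This agrees with the conjecture of Hu et al. (2021) that their bound is tight.

**Comparison to Earlier Rank-Free Policies.** In reward-blind environments, Theorem 1 removes the factor $\sqrt r$ lost by general model selection. It has $\sqrt N$ regret without the exploration assumption of Kang et al. (2024). It needs none of the distributional assumptions of Cella et al. (2023). Their policy, on the other hand, runs in polynomial time and has a milder dependence on $K$ for Gaussian contexts.

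**Withholding Rewards.** The proof of Theorem 1 only uses that the environment ignores the *audit* rewards. If the decision sets come from an upstream model trained on the same feedback, it is enough to withhold the audit half from that model.

## 6 LIMITATIONS AND FUTURE WORK

We have shown that the rate $R_r$ can be attained, up to logarithms, without knowing the rank or without restricting the environment, but not without both.

The procedure of Lemma 1 takes exponential time. Bound (4) allows any efficient substitute, such as least squares with a trace norm penalty, and charges only its actual error. We do not know an efficient procedure with the guarantee of Lemma 1.

Outside the two cases listed in Section 5.3, we do not claim that $R_r$ is the minimax rate for reward-blind environments. If smaller known-rank rates are possible there, adaptation to them is a separate question. Finally, we have not determined the sharp dependence on $K$ in Theorem 2 for $2<K<\infty$, or the trade-off over short horizons.

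# APPENDIX

The proofs are arranged in the order of the statements.

- Appendix A proves Lemmas 1 and 2 on the prediction error.
- Appendix B proves Proposition 1 on the audit.
- Appendix C proves Lemma 3 and Theorem 1.
- Appendix D proves Theorem 2 and Corollary 1.

## A PROOFS OF LEMMAS 1 AND 2

### A.1 Proof of Lemma 1

**The procedure.** Let $\mathcal W_k$ be the set of matrices of rank at most $k$ that satisfy Assumption 1. Each can be written as $UV$ with $U\in\mathbb R^{d_1\times k}$, $\|U\|_{\rm op}\le1$ and $\|V\|_{\rm F}\le\sqrt T$.

Let $\epsilon=1/(4\sqrt{TN})$. Cover the first factor at accuracy $\epsilon$ in operator norm, and the second at accuracy $\epsilon\sqrt T$ in Frobenius norm. By the volumetric bound, this covers $\mathcal W_k$ with at most $(3/\epsilon)^{kh}$ Frobenius balls of radius $2\epsilon\sqrt T$. Choose a point of $\mathcal W_k$ in each ball that meets it. This gives an $N^{-1/2}$-net $\mathcal N_k\subset\mathcal W_k$ with $\log|\mathcal N_k|\le CkhL$.

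On the disjoint union of these nets, give $W'\in\mathcal N_k$ the weight $\omega(W')=2^{-k}/|\mathcal N_k|$. Number the samples $i=1,\dots,TN$ in processing order. Let $\chi_i$ indicate that sample $i$ is a training sample, and let $f_i(W')$ be its mean reward under $W'$. The procedure predicts $z_i=\mathbb E_{W'\sim\rho_i}f_i(W')$, where
$$\rho_i(W')\propto\omega(W')\exp\Big(-\tfrac14\sum_{l<i}\chi_l\big(y_l-f_l(W')\big)^2\Big).$$

**The analysis.** Put $\xi_i(W')=f_i(W')-\mu_i\in[-2,2]$ and
$$\Psi_i=\sum_{W'}\omega(W')\exp\Big(-\tfrac14\sum_{l\le i}\chi_l\big(\xi_l(W')^2-2\xi_l(W')\eta_l\big)\Big).$$
Then $\Psi_0\le1$ and
$$\frac{\Psi_i}{\Psi_{i-1}}=\mathbb E_{\rho_i}\exp\big(-\tfrac14\chi_i(\xi_i^2-2\xi_i\eta_i)\big).$$
Let $\mathbb E_i$ condition on the earlier samples and on all arms of the current round. We use Assumption 2, the inequality $e^{-v}\le1-3v/4$ on $[0,1/2]$, and Jensen's inequality, in this order:
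$$\mathbb E_i\frac{\Psi_i}{\Psi_{i-1}}\le\mathbb E_{\rho_i}\frac{1+e^{-\xi_i^2/8}}2\le1-\frac3{64}\,\mathbb E_{\rho_i}\xi_i^2\le1-\frac{(z_i-\mu_i)^2}{22}.$$
Since $\log v\le v-1$, summing over $i$ gives $\mathbb E\log\Psi_{TN}\le-\mathbb E\,\mathcal E/22$.

For a lower bound, keep only the term of a fixed net point $W^\circ$ in $\Psi_{TN}$. The noise terms have mean zero, so
$$\mathbb E\log\Psi_{TN}\ge\log\omega(W^\circ)-\tfrac18\,\mathbb E\sum_i\xi_i(W^\circ)^2\ge\log\omega(W^\circ)-\tfrac N8\|W^\circ-W\|_{\rm F}^2 .$$
Hence
$$\mathbb E\,\mathcal E\le22\log\frac1{\omega(W^\circ)}+3N\|W^\circ-W\|_{\rm F}^2.$$

A best rank-$k$ approximation of $W$ is obtained by projecting its columns onto a subspace, so it belongs to $\mathcal W_k$. Let $W^\circ\in\mathcal N_k$ be closest to it. Then $\|W^\circ-W\|_{\rm F}^2\le2/N+2\sum_{j>k}\sigma_j^2(W)$, and the lemma follows. ∎

### A.2 Proof of Lemma 2

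Fix $t$ and $n$, and write $\xi=\hat y_{t,n}-\mu_{t,n}$ and $\zeta=z_{t,n}-\mu_{t,n}$. The projection does not increase the distance to $w_t$, and $\|x_{t,n}\|\le1$. Therefore
$$\|\hat w_{t,n+1}-w_t\|^2-\|\hat w_{t,n}-w_t\|^2\le2\xi(\zeta-\xi)+(\zeta-\xi)^2=\zeta^2-\xi^2 .$$
Sum over $n$ and $t$, and use $\sum_t\|w_t\|^2\le T$. ∎

## B PROOF OF PROPOSITION 1

We have $0\preceq P\preceq I$ and $\mathrm{rank}(P)\le D$. If $x_i$ is the $i$-th row of $X$, then
$$P_{ii}\le x_i^\top(x_ix_i^\top+I)^{-1}x_i\le\tfrac12.$$
Since $I-P=(I+XX^\top)^{-1}$, we also have
$$\|(I-P)\mu\|^2\le\mu^\top(I-P)\mu=w^\top X^\top(I+XX^\top)^{-1}Xw\le T.$$

Write $\xi=\hat y-\mu$ and $\eta=y-\mu$, and let $P^\circ$ be $P$ with its diagonal set to zero. Expanding (2) gives
$$Z=\sum_i(1-P_{ii})\xi_i^2-\mu^\top(I-P)\mu-2\langle\eta,v\rangle+\eta^\top P^\circ\eta,$$
where $v_i=(1-P_{ii})\xi_i+((I-P)\mu)_i$. The first term lies in $[A/2,A]$, and the second has absolute value at most $T$.

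For the third term, $\|v\|\le\sqrt A+\sqrt T$. Thus, with probability at least $1-2e^{-u}$,
$$2|\langle\eta,v\rangle|\le2\sqrt{2u}\,\big(\sqrt A+\sqrt T\big)\le\frac A4+T+10u .$$

For the last term we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). It states that, for a fixed matrix $M$ and a vector $\eta$ with independent, centered, 1-sub-Gaussian coordinates, with probability at least $1-2e^{-u}$,
$$|\eta^\top M\eta-\mathbb E\,\eta^\top M\eta|\le C\big(\|M\|_{\rm F}\sqrt u+\|M\|_{\rm op}\,u\big).$$
Here $\mathbb E\,\eta^\top P^\circ\eta=0$ because the diagonal of $P^\circ$ vanishes. Moreover $\|P^\circ\|_{\rm F}\le\sqrt D$ and $\|P^\circ\|_{\rm op}\le1$. Combining the four bounds gives (3). ∎

## C PROOF OF THEOREM 1

### C.1 Proof of Lemma 3

The case $\mathcal A=\{0\}$ is trivial. Otherwise, the pairs $(\mathbb E_qx,\mathbb E_qxx^\top)$ form a compact set, on which the objective is upper semicontinuous and somewhere finite. So a maximizer exists, and its matrix $\Sigma=\mathbb E_qxx^\top$ is invertible on $\mathrm{span}(\mathcal A)$.

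Let $x^*$ be an optimal arm for $w$. The derivative of the objective towards the point mass at $x^*$ is nonpositive, which gives
$$\langle x^*,\hat w\rangle+\gamma^{-1}x^{*\top}\Sigma^{-1}x^*\le\mathbb E_q\langle x,\hat w\rangle+\kappa/\gamma .$$
Put $S=\mathbb E_q\langle x,\hat w-w\rangle^2$. By the Cauchy–Schwarz inequality and $\sqrt{ab}\le a/\gamma+\gamma b/4$,
$$\langle x^*,w-\hat w\rangle\le\gamma^{-1}x^{*\top}\Sigma^{-1}x^*+\frac{\gamma S}4,\qquad \mathbb E_q\langle x,\hat w-w\rangle\le\frac1\gamma+\frac{\gamma S}4 .$$
Add the three inequalities and use $\kappa+1\le2\kappa$. ∎

### C.2 Main proof

**Reduction to the audited error.** Let $a_n$ be the sum of $(\hat y_{t,n}-\mu_{t,n})^2$ over the audit samples of round $n$. Then $a_n\le4T$. The labels are fair coins drawn after $\gamma_n$ and the arms have been chosen, so Lemma 3 gives
$$\mathrm{Reg}\le\mathbb E\,Y,\qquad Y=\sum_{n=1}^N\Big(\frac{2\kappa T}{\gamma_n}+\gamma_na_n\Big).\tag{6}$$

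**Validity of the audits.** A *phase* is a maximal interval of rounds with the same budget. Fix $j\le N$. On the event that a $j$-th phase occurs, condition on the entire history before it. Consider a frozen run that uses the same randomness but never again executes step 5. The real and frozen runs produce the same samples up to and including the last round of phase $j$.

In the frozen run, no decision set, arm, label or prediction is generated from a new audit reward. Indeed, the environment uses no rewards, the regression procedure uses only training rewards, and $\gamma$ is constant. By Assumption 2, the joint law is therefore the law of all the other variables multiplied by the product of the noise laws of the new audit samples.

Conditionally on those other variables, the audit noises are thus independent, centered and 1-sub-Gaussian. The matrix $X$ and the vector $\hat y$ are fixed at the end of every round. Hence Proposition 1 applies at the end of each round of the frozen run.

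Take a union bound over at most $N$ phases and $N$ rounds. With probability at least $1-4N^2e^{-u}=1-1/(TN)$, inequality (3) holds every time the real run computes $Z$. Call this event $\Omega$.

**The error within a phase.** Work on $\Omega$, and consider a phase with budget $H$. Note that $H\ge\beta\ge T$. We claim that
$$\sum_{n\text{ in the phase}}a_n\le12H.\tag{7}$$
If $H\ge TN$, this follows from $a_n\le4T$. Otherwise $Z\le H$ after every round of the phase except possibly the last. By (3), the rounds before the last contribute at most $4(H+\beta)\le8H$. The last round contributes at most $4T\le4H$. This proves (7).

**The largest budget.** On $\Omega$, a budget $H$ is doubled only if
$$H<Z\le2(T+\mathcal E)+\beta,$$
by (3) and Lemma 2. Hence the largest budget used satisfies $H_{\max}\le4\mathcal E+6\beta$.

**Conclusion.** The budgets form a geometric sequence with ratio two. By (7), on $\Omega$,
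$$Y\le2\sqrt{\kappa TNH_{\max}}+12\sum_{\text{phases}}\sqrt{\kappa TNH}\le43\sqrt{\kappa TN(4\mathcal E+6\beta)} .$$
On every sample path we have $1\le H\le\max(\beta,2TN)$, and therefore $Y\le\sqrt{\kappa TN}\,(2\sqrt\beta+7TN)$. The complement of $\Omega$ thus contributes at most $9\sqrt{\kappa TN\beta}$ to $\mathbb EY$.

Since $u\le3L$, Jensen's inequality and (6) give (4). Bound (5) follows from Lemma 1 and $T+\sqrt{DL}+L\le ChL$. ∎

## D PROOF OF THEOREM 2

### D.1 The upper bound

Run Algorithm 1 with the procedure of Lemma 1, with step 5 removed and with $\gamma_n=\gamma=4\kappa TN/B$. Lemmas 1–3 hold in reactive environments. If $W$ has rank at most $r$, they give
$$\mathrm{Reg}\le\frac{2\kappa TN}\gamma+\frac\gamma2\,(T+CrhL)\le\frac B2+CL\frac{R_r^2}B .$$

### D.2 The instances

Split the tasks into $G$ groups of $\tau=\lfloor T/G\rfloor$ tasks each, so that $G\tau\ge T/2$. Any remaining task has $w_t=0$ and decision set $\{0\}$.

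Choose a unit vector $e_0\in\mathbb R^p$ and mutually orthogonal subspaces $S_1,\dots,S_J$ of dimension $m\ge2$, all orthogonal to $e_0$. We use one of the following configurations. For $K=2$ we keep only $S_1$, so that $J=1$.

| Case | $G$ | $m$ | $J$ for $K=\infty$ |
|---|---|---|---|
| Multi-task, $T\le d$ | $r$ | $d-1$ | $1$ |
| Multi-task, $T>d$ | $T$ | $r-1$ | $\lfloor (d-1)/(r-1)\rfloor$ |
| Matrix, $d_1\le d_2$ | $1$ | $(r-1)d_2$ | $\lfloor (d_1-1)/(r-1)\rfloor$ |

In the matrix case, $e_0$ is the matrix with a single one in position $(1,1)$. The subspaces $S_j$ consist of the matrices supported on disjoint sets of $r-1$ rows, none of which is the first row. If $d_1>d_2$, transpose.

Let $a=1$ if $K=2$, and $a=m$ if $K=\infty$. Using $r\ge3$ and $\lfloor v\rfloor\ge v/2$ for $v\ge1$, we have in every case
$$Q:=GJma\ge\frac{\kappa rh}{12},\qquad Tm\le D.\tag{8}$$
Set
$$\Delta=\min\Big\{\frac Q{1152B},\ \frac1{1000\sqrt D}\Big\},\qquad s=\frac{12\Delta}{\sqrt a}.$$
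These choices ensure that
$$\frac B\Delta\le\frac{GJm}{8s^2},\qquad \varepsilon:=s^2Tm\le1.44\cdot10^{-4}.\tag{9}$$

The noise is standard Gaussian. Every task of group $g$ has parameter
$$w_t=\sqrt2\,(-\Delta e_0+\theta_g).$$
Under $\mathbb P_0$, all $\theta_g$ are zero, so $W$ has rank one. Under $\mathbb P_j$, for $j\in[J]$, the vectors $\theta_g$ are independent with law $\mathcal N(0,s^2I)$ on $S_j$.

Under $\mathbb P_j$ the rank of $W$ is at most $r$. In the three cases, respectively, $W$ has at most $r$ distinct nonzero columns, has all its columns in an $r$-dimensional space, or has at most $r$ nonzero rows. Assumption 1 can fail with small probability, and we deal with this at the end.

**The environment.** Each task in a group is offered the safe arm $0$ and some risky arms $(e_0+v)/\sqrt2$. Here $v$ is a unit vector in one of the subspaces. For a task of group $g$, such an arm has mean reward $-\Delta+\langle v,\theta_g\rangle$. If $v\in S_j$, we call its selection a *pull of cell $(g,j)$*.

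At the start of each round, the environment computes for every cell
$$\Lambda_{g,j}=s^{-2}I+\sum vv^\top,\qquad\bar\theta_{g,j}=\Lambda_{g,j}^{-1}\sum(y+\Delta)\,v.$$
These objects live on $S_j$, and the sums run over the earlier pulls of that cell. By a fixed measurable rule, it then chooses a hyperplane $F_{g,j}$ of $S_j$ orthogonal to $\bar\theta_{g,j}$. The tasks of group $g$ are offered the following directions $v$.

- For $K=\infty$: all unit vectors of $F_{g,1},\dots,F_{g,J}$.
- For $K=2$: one unit vector of $F_{g,1}$ that maximizes $v^\top\Lambda_{g,1}^{-1}v$.

This rule is the same in all instances and uses only the observed history. The same is true of the policy, apart from its independent randomness. Hence, under $\mathbb P_j$ and given the history, the vectors $\theta_g$ are independent with laws $\mathcal N(\bar\theta_{g,j},\Lambda_{g,j}^{-1})$. By the choice of the hyperplanes, every offered risky arm has conditional mean reward exactly $-\Delta$.

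### D.3 The lower bound

**Most cells are rarely pulled.** Let $n_{g,j}$ be the total number of pulls of cell $(g,j)$. Under $\mathbb P_0$ every risky pull costs $\Delta$. By the hypothesis on the policy and (9),
$$\sum_{g,j}\mathbb E_0n_{g,j}\le\frac B\Delta\le\frac{GJm}{8s^2}.\tag{10}$$
Let $\phi_j$ be the fraction of groups $g$ with $n_{g,j}\le m/s^2$. Markov's inequality gives $J^{-1}\sum_j\mathbb E_0\phi_j\ge7/8$.

**The laws of the observations are close.** Condition on the history and on the arms selected in a round. The reward vector of that round is Gaussian under both $\mathbb P_0$ and $\mathbb P_j$, with the same mean. Its covariance is $I$ under $\mathbb P_0$ and $I+M$ under $\mathbb P_j$, where $M\succeq0$.

The entry of $M$ for two pulls $v,v'$ of the same cell $(g,j)$ is $v^\top\Lambda_{g,j}^{-1}v'$, which has absolute value at most $s^2$. All other entries vanish. Suppose that cell $(g,j)$ is pulled $k_g\le\tau$ times in this round, and let $\lambda_i$ be the eigenvalues of $M$. The conditional Kullback–Leibler divergence is then
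$$\frac12\sum_i\Big(\log(1+\lambda_i)-\frac{\lambda_i}{1+\lambda_i}\Big)\le\frac14\|M\|_{\rm F}^2\le\frac{s^4\tau}4\sum_gk_g .$$
By the chain rule and (10), the laws of the observed histories satisfy
$$\frac1J\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{s^2\tau Gm}{32}\le\frac1{32}.$$
By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/8$. Since $\phi_j\in[0,1]$ is a function of the history,
$$\frac1J\sum_j\mathbb E_j\phi_j\ge\frac34.\tag{11}$$

**A rarely pulled cell causes regret.** Work under $\mathbb P_j$. Condition on a history in which cell $(g,j)$ has been pulled at most $m/s^2$ times, and drop the indices $g,j$. Then $\operatorname{tr}\Lambda\le2m/s^2$. For an orthonormal basis $f_1,\dots,f_{m-1}$ of $F$,
$$\sum_if_i^\top\Lambda^{-1}f_i\ge\sum_i\frac1{f_i^\top\Lambda f_i}\ge\frac{(m-1)^2}{\operatorname{tr}\Lambda}\ge\frac{s^2(m-1)}4.\tag{12}$$

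The projection $\theta_F$ of $\theta_g$ onto $F$ is a centered Gaussian vector, and the left side of (12) equals $\mathbb E\|\theta_F\|^2$. Let $V$ be the positive part of the largest value of $\langle v,\theta_g\rangle$ over the offered directions $v\in F$.

- For $K=2$, the offered direction has variance at least $s^2/4$ by (12). Hence $\mathbb EV\ge s/(2\sqrt{2\pi})\ge s/6$.
- For $K=\infty$, we have $V=\|\theta_F\|$. Apply Jensen's inequality to the vector of absolute values of the coordinates of $\theta_F$. This gives $\mathbb EV\ge\big(\tfrac2\pi\,\mathbb E\|\theta_F\|^2\big)^{1/2}\ge s\sqrt m/6$.

In both cases $\mathbb EV\ge s\sqrt a/6=2\Delta$. The best offered arm has mean reward at least $V-\Delta$. The arm selected by the learner has conditional mean reward $0$ or $-\Delta$. So each task of group $g$ incurs conditional expected regret at least $\Delta$ in this round.

Regret is nonnegative in all other rounds, and pull counts only increase over time. By (11), the regret averaged over a uniform $j\in[J]$ and over $\theta=(\theta_1,\dots,\theta_G)$ is at least
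$$\tfrac34\,\Delta\, G\tau N\ge\tfrac38\,\Delta TN.\tag{13}$$

**Removing inadmissible parameters.** If $\|\theta\|\le1/2$, then Assumption 1 holds. The variable $\|\theta\|^2$ has mean $s^2Gm\le\varepsilon\le1/8$ and variance $2s^4Gm$. Chebyshev's inequality gives
$$\mathbb P(\|\theta\|>1/2)\le128\,s^4Gm.$$
On this event the regret is at most $TN(\Delta+2\|\theta\|)\le3TN\|\theta\|$. By the Cauchy–Schwarz inequality, the event contributes to the average in (13) at most
$$3TN\sqrt{s^2Gm\cdot128\,s^4Gm}\le36\,\varepsilon s\,TN\le\tfrac18\Delta TN,$$
where we used $s\le12\Delta$ and (9).

Hence some admissible matrix of rank at most $r$ has regret at least $\Delta TN/4$. By (8) and the definition of $\Delta$, this proves part (b). ∎

### D.4 Proof of Corollary 1

The condition on $N$ is equivalent to $TN/\sqrt D\ge\bar rR_1$. For $B\ge R_1$ we have $R_r^2/B\le\bar rR_1$, so the minimum in Theorem 2(b) equals $R_r^2/B$. When $B\ge CR_1\sqrt L$, the policy of Theorem 2(a) has $\mathrm{Reg}_1\le B$. When also $B\le R_r$, it has $\mathrm{Reg}_r\le CLR_r^2/B$. This proves the first claim.

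For the known-rank rate, apply part (b) with $B=\mathrm{Reg}_r(\pi)\ge\mathrm{Reg}_1(\pi)$. This gives $\mathrm{Reg}_r(\pi)\ge cR_r$. Part (a) with $B=R_r\sqrt L$ gives the upper bound.

Finally, suppose that $\mathrm{Reg}_r(\pi)\le\alpha R_r$ for all $3\le r\le\bar r$. Part (b) with $B=\alpha R_3$ and $r=\bar r$ yields
$$\alpha\ge c\min\Big\{\frac{\sqrt{\bar r/3}}{\alpha},\ \sqrt{\bar r}\Big\},$$
and hence $\alpha\ge c\,\bar r^{1/4}$. Conversely, part (a) with $B=\bar r^{1/4}R_1\sqrt L$ gives $\mathrm{Reg}_r\le C\bar r^{1/4}\sqrt L\,R_r$ for every $r\in[\bar r]$. ∎
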